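# Shepherd strategies take over the planar lattice under weak selection and rare mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategies that never defect first are neutral with one another, so unconditional cooperators can drift into a population of reciprocators and expose it to exploitation. We show how planar population structure can close this route. Consider death-birth updating with mutation on the infinite square lattice, at a small fixed selection strength. Take a finite game containing a group of *nice* strategies that all earn the same payoff against one another. Call a nice strategy a *shepherd* if it beats every non-nice strategy in the usual pairwise comparison for lattices. Suppose that a shepherd exists and that every other nice strategy is strictly beaten by some strategy. We prove that in every translation-invariant equilibrium the total frequency of shepherds tends to one as the mutation rate $\mu$ tends to zero. The other strategies may dominate one another cyclically. If some nice strategy is exploitable and no cycle of wins or ties passes through a nice strategy, then each exploitable nice strategy has frequency $\mu^{1/2+o(1)}$, and the non-nice strategies together have frequency $\mu^{3/4+o(1)}$. As an application, take AllC, an extortioner with factor $\chi$, and the unbending PSO Gambler, with conventional payoffs and eight neighbors. The Gambler's frequency tends to $1/2$ if $1<\chi<53/8$ and to $1$ if $\chi>53/8$, although AllC weakly dominates it.

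## Introduction

A cooperative population has to withstand individuals who take its benefits without paying its costs. The standard model is the Prisoner's Dilemma. Mutual cooperation pays $R$ and mutual defection pays $P$. A defector who meets a cooperator earns $T$ and leaves the cooperator with $S$, where $T>R>P>S$.

One remedy is direct reciprocity. In the repeated game, Tit-for-Tat denies defectors a lasting gain [1]. Repetition also allows extortionate zero-determinant (ZD) strategies, which secure $\chi$ times the co-player's surplus over $P$ [2]. Unbending strategies answer these by making a larger $\chi$ unprofitable [3]. All such defenses share a weakness. Among cooperators they are never used, so always cooperate (AllC) can spread by drift and let the exploiters back in. Such indirect invasions are a main reason why cooperation in repeated games is regarded as unstable [4–6].

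A second remedy is network reciprocity [7]. For death-birth updating with $k$ neighbors, weak selection compares two strategies through the coefficient $\sigma=(k+1)/(k-1)$ [8, 9]. On infinite lattices of dimension at least three there is a rigorous theory at small fixed selection strength [10, 11]. In the plane there are theorems for nearly symmetric models with two types [12, 13]. These applications concern survival and coexistence without mutation.

Chen, Geng, Chen and Fu [14] combined the two remedies by placing AllC, an extortioner and the unbending PSO Gambler on a square lattice. They used pair approximation and the embedded Markov chain [15] for a population of 100. For large $\chi$ they found frequencies near $0.33$, $0.28$ and $0.39$, and described the Gambler as shepherding cooperation. The embedded chain requires each mutant to fix or vanish before the next appears, which fails in a large population [16]. Evidence for large populations comes from simulations. Extortion can promote spatial cooperation [17]. Closest to our work, Helbing, Szolnoki, Perc and Szabó [18] observed in a spatial public goods game that mutant defectors consume non-punishing cooperators and are then consumed by punishers.

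Here we prove that this mechanism decides the outcome on the infinite planar lattice, at small fixed selection strength and with rare mutation. The result covers any finite number of strategies, provided that a shepherd exists and no nice strategy is borderline. Under an additional acyclicity condition we also find the exponents with which the other strategies vanish. We know of no earlier proof of the takeover, and no earlier derivation of the exponents.

## Model and Methods

Let $\mathcal S$ be a set of $n$ strategies with payoff matrix $(a_{ij})$. The neighborhood $\mathcal N\subset\mathbb Z^2\setminus\{0\}$ has $k$ elements, contains the four nearest sites, and is invariant under rotation by a right angle. Examples are the von Neumann ($k=4$) and Moore ($k=8$) neighborhoods. In a configuration $\xi$, site $y$ earns
$$\pi_y=\sum_{v\in\mathcal N}a_{\xi(y)\xi(y+v)}.$$
At rate 1, each site copies a neighbor $y$, chosen with probability proportional to $e^{\beta\pi_y}$. At rate $\mu$, it adopts a uniformly chosen strategy. Up to a change of time scale, this is the rule of [14] with mutation probability $\mu/(1+\mu)$.

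An *equilibrium* is a translation-invariant stationary distribution $\nu$. Every limit point of the stationary distributions on growing periodic lattices is an equilibrium. We write $u_i=\nu(\xi(0)=i)$.

The strategies are divided into two nonempty sets. The *nice* strategies $K$ satisfy $a_{ij}=R$ for all $i,j\in K$. The others form the set $W$ of *wolves*. We say that $i$ *beats* $j$ if
$$A_{ij}=(k+1)(a_{ii}-a_{jj})+(k-1)(a_{ij}-a_{ji})>0, \tag{1}$$
which is the $\sigma$-rule of [9]. A nice strategy is a *shepherd* if it beats every wolf. It is a *sheep* if some wolf beats it. Let $G$ be the set of shepherds, and put
$$u=\sum_{i\notin G}u_i,\qquad u_W=\sum_{j\in W}u_j.$$
Our main assumption is:

**(A)** There is a shepherd, and every nice strategy is a shepherd or a sheep.

The second clause excludes only the borderline case $\min_{j\in W}A_{ij}=0$. For the exponents we need one more condition. For distinct $i,j$ that are not both nice, draw an edge $i\to j$ when $A_{ij}\ge0$.

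**(B)** No directed cycle, including one of length two, passes through a nice strategy.

Given (A), condition (B) is automatic if there is only one wolf or if there are no sheep.

The proofs treat the particle system itself. They combine a drift inequality, valid in every configuration, with the coalescing ancestral lines of the voter model.

## Results

**Theorem 1.** *Assume (A). There are $\gamma>0$, depending only on $\mathcal N$, and $\beta_0>0$, depending on $\mathcal N$ and the payoffs, with the following property. Fix $0<\beta<\beta_0$. For all sufficiently small $\mu>0$, every equilibrium satisfies*
$$u\le\mu^{\gamma}.$$
*Moreover, every shepherd $i$ has $u_i\ge 1/|K|-o(1)$ as $\mu\to0$.*

Thus the strategies that keep a positive frequency are exactly the shepherds. Here and below, error terms are uniform over equilibria.

**Theorem 2.** *Assume (A) and (B), fix $0<\beta<\beta_0$, and let $\mu\to0$.*

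*(a) If there is a sheep, then*
$$u_i=\mu^{1/2+o(1)}\ \text{ for every sheep } i,\qquad u_W=\mu^{3/4+o(1)}.$$

*(b) If there is no sheep, then $u_W$ lies between two positive multiples of $\mu$, and $u_i\to1/|K|$ for every nice $i$.*

The exponents have a simple explanation. Up to logarithms, a sheep family that has drifted for time $t$ covers an area of order $t$. A wolf mutant strikes it once $\mu t^2\approx1$. Sheep therefore last for time $\mu^{-1/2}$ and have frequency $\mu\cdot\mu^{-1/2}$. The wolves cross the family, whose radius is $\mu^{-1/4}$, at constant speed, and the shepherds then recover the area at constant speed. This gives the wolves frequency $\mu\cdot\mu^{-1/4}$.

We now return to the game of [14]. An extortioner $Z$ with factor $\chi>1$ has $a_{ZZ}=P$ and enforces $a_{Zi}-P=\chi(a_{iZ}-P)$. Let $i$ be a nice strategy against which $Z$ earns at most $R$, as is true of the PSO Gambler [3, 14]. Then
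$$a_{Zi}-a_{iZ}=(1-1/\chi)(a_{Zi}-P)\le R-P,$$
so $A_{iZ}\ge2(R-P)>0$. Hence the Gambler is a shepherd for every $\chi$ and $k$. For $(R,S,T,P)=(3,0,5,1)$, the payoffs in [14] give
$$A_{\mathrm{AllC},Z}=2(k+1)-\frac{10(k-1)(\chi-1)}{3\chi+2}.$$

**Corollary 3.** *Consider AllC, an extortioner with factor $\chi>1$, and the PSO Gambler, with these payoffs. Fix $0<\beta<\beta_0(\chi,\mathcal N)$ and let $\mu\to0$. The equilibrium frequencies are:*

| | AllC | Extortioner | PSO Gambler |
|---|---|---|---|
| $(2k-8)\chi<7k-3$ | $1/2+o(1)$ | of order $\mu$ | $1/2+o(1)$ |
| $(2k-8)\chi>7k-3$ | $\mu^{1/2+o(1)}$ | $\mu^{3/4+o(1)}$ | $1-\mu^{1/2+o(1)}$ |

The von Neumann lattice is always in the first row. The Moore lattice changes rows at $\chi=53/8$, so a greedier extortioner hands the whole population to the Gambler.

This cannot happen in an infinite well-mixed population. AllC earns more than the Gambler against the extortioner and the same otherwise. A rest point of the replicator-mutator equation with fitnesses $f_i$ satisfies $x_i[1-(1-\mu)f_i/\bar f]=\mu/n$. The Gambler is therefore never more frequent than AllC there.

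Three further cases follow directly from (1), each for small fixed $\beta$.

- **Adding always defect (AllD).** On the von Neumann lattice, AllD beats AllC. The Gambler cooperates with AllD about 20% of the time and beats it. By Theorem 1, the Gambler's frequency in the four-strategy game tends to one for each $\chi>1$. Condition (B) fails in this example.
- **Tit-for-Tat.** Take finitely many finite-state strategies, including Tit-for-Tat, with long-run average payoffs and no errors. Let $K$ consist of those that never defect first. Tit-for-Tat earns as much as its co-player, so it is a shepherd if every wolf earns less than $R$ against itself. Under (A), cooperation then becomes complete as $\mu\to0$. In the donation game this holds for every $b/c>1$.
- **Costly punishment.** In the donation game with $b<kc$, add cooperators who pay $c'>0$ to impose a fine $b'$ on a defecting partner. They are shepherds if $(k-1)(b'-c')>2(kc-b)$. The second-order free riders then have frequency $\mu^{1/2+o(1)}$.

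## Discussions and Conclusion

Neutral drift in the plane forms single-type patches on many length scales [19]. Exploitable cooperators therefore gather in patches that a mutant exploiter can invade, and these patches lie next to shepherds. The main difficulty in Theorem 1 is that sheep and wolves might sustain one another cyclically while avoiding the shepherds. Lemmas 2 and 3 let us exclude this without analyzing their dynamics.

The results have limits. The constant $\beta_0$ is not explicit, and we do not prove that it is uniform in $\chi$. Nice strategies must be exactly neutral, which excludes complexity costs and, in general, execution errors. Borderline nice strategies and strong selection are not treated. We expect Theorem 2 to hold without (B), but in that generality we prove only Theorem 1.

Within these limits, the two forms of reciprocity complement each other. Direct reciprocity supplies a strategy that resists every exploiter. Space uses the exploiters to remove the neutral cooperators that would otherwise undermine that strategy.

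## Appendix

Subtract $R$ from all payoffs, so that $a_{ij}=0$ on $K\times K$. From now on $R$ and $T$ denote a radius and a time. Let $B_r(x)$ be the square of radius $r$ around $x$, write $B_r=B_r(0)$, and fix $\rho$ with $\mathcal N+\mathcal N\subset B_\rho$.

For a function $f$ of the configuration, put $f^x(\xi)=f(\xi(x+\cdot))$ and $\Delta f=k^{-1}\sum_{v\in\mathcal N}f^v-f$. We use $\Delta$ in the same way for functions on $\mathbb Z^2$. The generator is $\mathcal L=\mathcal L_\beta+\mathcal L_{\rm mut}$, and $\mathcal L_0$ generates the voter model. An equilibrium satisfies $\nu(\mathcal LF)=0$ whenever the single-site oscillations of $F$ are summable [20].

Positive constants $c,C$ never depend on $\mu$ or $\nu$. From (A.7) onward they may depend on $\beta$. We decrease $\beta_0$ finitely many times and always take $\mu$ small.

### A.1 Construction and standard facts

Each site carries update marks at rate 1 and uniformly labeled mutation marks at rate $\mu$. An update mark at $x$ has an *arrow* to a uniform neighbor. It also has an auxiliary variable that selects the parent by maximal coupling with the arrow. If $B_\rho(x)$ contains no wolf, the parent is the target of the arrow.

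A *lineage* follows arrows backward and ignores everything else. Its position at an earlier time is called an *ancestor*. Lineages are rate-one coalescing random walks. For a finite set $\Lambda$, let $\Lambda_s$ be its set of ancestors $s$ time units earlier. This set is independent of the configuration at that earlier time. The *family* of a space-time point consists of the sites whose lineages pass through it.

We use four standard facts [20–22].

**(F1)** There is a speed $v_0$ with the following property. Consider chains of update marks with increasing times and steps in $B_\rho$, starting or ending at a given site. The probability that one covers a distance $b\ge v_0t$ within time $t$ is at most $Ce^{-cb}$.

**(F2)** A single walk $Y$ from the origin has $p_t(x)\le C/(1+t)$, and $p_t(x)\ge ct^{-1}e^{-C|x|^2/t}$ for $t\ge1$. Also $\mathbb P(\sup_{s\le t}|Y_s|\ge b)\le Ce^{-cb^2/(t+b)}$.

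**(F3)** Its potential kernel $\alpha$ is symmetric and subadditive, satisfies $\Delta\alpha=\mathbf 1_{\{0\}}$, and lies between two positive multiples of $\log(1+|x|)$.

**(F4)** Three independent walks from fixed distinct sites have no collision before time $t$ with probability $O((\log t)^{-3})$ [12, Proposition 1.3].

An event involving a bounded number of sites persists for a unit time with probability at least $c$. If its $\nu$-probability is $q$, then for $t\ge1$
$$\mathbb P(\text{it occurs at some time in }[0,t])\le Cqt. \tag{A.1}$$

For $V\subset\mathcal S$, let $\kappa_V$ be the $\nu$-probability that $B_\rho$ contains a wolf, a strategy in $V$, and a strategy outside $V$. In the stationary process,
$$\mathbb P\big(\text{some site of }\Lambda\text{ differs in }\mathbf 1_V\text{ from its ancestor at time }-t\big)\le(\mu+\kappa_V)\int_0^t\mathbb E|\Lambda_s|\,ds. \tag{A.2}$$
Indeed, a difference requires a lineage to meet a mutation mark, or an update mark whose surrounding box is as just described. Since $\Lambda_s$ depends only on later marks, the right side is the expected number of such meetings.

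### A.2 A drift inequality

For a nonempty proper set $U\subset\mathcal S$, let $\Pi$ be the set of pairs $(i,j)$ with $i\in U$, $j\notin U$, and $i,j$ not both nice. Call $U$ *dominant* if $A_{ij}>0$ throughout $\Pi$. Every nonempty set of shepherds is dominant. Put
$$\eta=\mathbf 1\{\xi(0)\in U\},\qquad e_x=\mathbf 1\{(\xi(0),\xi(x))\in\Pi\},$$
and let $\|x\|$ be the graph distance from $0$ to $x$.

The next lemma corrects $\eta$ by a small local function, as in the perturbed test function method [23]. It uses neither (A) nor (B), so it also applies to subgames.

**Lemma 1.** *Let $U$ be dominant. There are an integer $R\ge4\rho$, a square $B$, and constants $c,C$ such that the following holds for all small $\beta>0$, with $H=\sum_{0<\|x\|\le R}e_x$. There are functions $g$ and $J_y$, $y\in B$, depending only on sites in $B$, such that*
$$\Psi:=\mathcal L_\beta(\eta+g)-\Delta\eta-\sum_{y\in B}(J_y^{\,y}-J_y)\ \ge\ c\beta H,\qquad |g|,|J_y|\le C\beta\sum_{z\in B}H^z. \tag{A.3}$$

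*Proof.* Let $\mathcal V$ be the space of local functions bounded in absolute value by a constant times a finite sum of translates of the $e_x$. Translations, $\mathcal L_0$ and $\mathcal L_\beta$ preserve $\mathcal V$. Put
$$D=\sum_{v\in\mathcal N}e_v,\qquad \psi_R=\sum_{0<\|x\|\le R}(8k)^{-\|x\|}e_x.$$

*Step 1: two local computations.* For small $\beta\ge0$, every neighbor is the parent with probability at least $1/(2k)$. Thus $\mathcal L_\beta e_x\ge(2k)^{-1}\sum_ve_{x+v}-2e_x$ for $x\ne0$. Summing gives
$$\mathcal L_\beta\psi_R\ge2\psi_R-D. \tag{A.4}$$
Expanding the update probabilities gives
$$\mathcal L_\beta\eta=\Delta\eta+\beta f+O(\beta^2),\qquad f=\frac1{k^2}\sum_{y,y'\in\mathcal N}\eta^y(1-\eta^{y'})(\pi_y-\pi_{y'}).$$
The remainder vanishes unless $B_\rho$ contains a pair from $\Pi$. Each nonzero term of $f$ prescribes the strategies at $y$, at $y'$, and at a neighbor of one of them. These strategies include a member of $U$, a nonmember and a wolf, so they include a pair from $\Pi$.

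*Step 2: invariant functionals.* Let $\lambda$ be a positive, translation-invariant linear functional on $\mathcal V$ with $\lambda\circ\mathcal L_0=0$ and $\lambda(D)=1$. We claim that $\lambda(f)>0$.

Fix $(i,j)\in\Pi$. The function $q(x)=\lambda(\mathbf 1\{\xi(0)=i,\xi(x)=j\})$ is nonnegative, vanishes at $0$, and is harmonic elsewhere. Put $d_{ij}=\Delta q(0)\ge0$. Then $q-d_{ij}\alpha$ is harmonic everywhere and is at least $-C\log(1+|x|)$. By Harnack's inequality it grows at most logarithmically, so it is constant. Hence $q=d_{ij}\alpha$. Also $\sum_\Pi d_{ij}=1/k$.

Now let $t_l(x,y,z)=\lambda(\mathbf 1\{\xi(x)=i,\xi(y)=j,\xi(z)=l\})$. We show that
$$t_i=\frac{d_{ij}}2\big[\alpha(x-y)+\alpha(z-y)-\alpha(z-x)\big],\qquad t_j=d_{ij}\alpha(x-y)-t_i,\qquad t_l=0\ \ (l\ne i,j). \tag{A.5}$$
Each $t_l$ and its proposed value lie in $[0,d_{ij}\alpha(x-y)]$. They agree whenever two of the sites coincide. Elsewhere both are harmonic for three independent walks $X,Y,Z$. By optional stopping, their difference is at most
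$$d_{ij}\,\mathbb E[\alpha(X_t-Y_t);\ \text{no collision by time }t].$$
By Cauchy–Schwarz and (F4), this is $O((\log t)^{-1/2})$. Letting $t\to\infty$ proves (A.5).

Thus terms of $f$ with three different strategies contribute nothing. The means of $\alpha$ after one, two and three random steps are $1$, $1$ and $1+1/k$. Substituting (A.5) in the remaining terms gives
$$\lambda(f)=\tfrac12\sum_{(i,j)\in\Pi}d_{ij}A_{ij}>0.$$

*Step 3: duality.* Let $\mathcal C$ be the cone of sums of a nonnegative element of $\mathcal V$ and a linear combination of functions $\mathcal L_0F$ and $F^y-F$, with $F\in\mathcal V$. Define
$$p(F)=\inf\{M\in\mathbb R:MD-F\in\mathcal C\}.$$
This is subadditive and positively homogeneous, and (A.4) with $\beta=0$ gives $p<\infty$.

Suppose that $p(-f)\ge0$. Subadditivity then gives $p>-\infty$ everywhere. The Hahn–Banach theorem provides a linear $\lambda\le p$ with $\lambda(-f)=p(-f)$. This $\lambda$ is nonnegative on $\mathcal C$ and has $\lambda(D)=1$, contradicting Step 2. So $f-c_1D\in\mathcal C$ for some $c_1>0$. That is, for some $g_1\in\mathcal V$,
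$$f+\mathcal L_0g_1\ge c_1D+\text{a finite sum of terms }F^y-F.$$

*Step 4: positive $\beta$.* Choose $R$ so large that translates of $H$ dominate $g_1$, these functions $F$, and $\beta^{-1}(\mathcal L_\beta-\mathcal L_0)g_1$, uniformly in small $\beta$. Set $g=\beta(g_1+c_1\psi_R)$. By (A.4), up to differences of translates of the form allowed in (A.3),
$$\mathcal L_\beta(\eta+g)-\Delta\eta\ge2c_1\beta\psi_R-C\beta^2H.$$
The right side is at least $c\beta H$ for small $\beta$. ∎

We need a spatially averaged form. Let $\varphi_\ell$ be the probability weight on $\mathbb Z^2$ proportional to $\exp(-\sqrt{1+|x|^2/\ell^2})$, and write $\langle F\rangle_\ell=\sum_x\varphi_\ell(x)F^x$. First and second differences of $\varphi_\ell$ are bounded by $C\varphi_\ell/\ell$ and $C\varphi_\ell/\ell^2$. Summation by parts in (A.3) gives, for all $\ell$ above a constant,
$$\mathcal L_\beta\langle\eta+g\rangle_\ell\ge\langle\Delta\eta\rangle_\ell+c\beta\langle H\rangle_\ell,\qquad|\langle g\rangle_\ell|\le C\beta\langle H\rangle_\ell. \tag{A.6}$$
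Put $m=\langle1-\eta\rangle_\ell$, $\tilde m=m-\langle g\rangle_\ell$ and $\varepsilon=1/(2n)$. We have $\langle H\rangle_\ell\le Cm$ and $|\mathcal L_{\rm mut}g|\le C\beta\mu$. Hence, for $\beta<\beta_0$,
$$\mathcal L\tilde m\le\Delta m-c\langle H\rangle_\ell+\mu(1-\varepsilon-m),\qquad|\tilde m-m|\le\frac{\varepsilon m}8,\qquad|\Delta m|\le\frac C{\ell^2}. \tag{A.7}$$
Taking expectations shows that every dominant $U$ satisfies
$$\nu(H)\le C\mu,\qquad\kappa_U\le C\mu,\qquad\nu|\tilde m-m|\le C\mu. \tag{A.8}$$

Call $x$ a *contact site* if $B_\rho(x)$ contains both a shepherd and a wolf. By (A.8), contact sites have density at most $C\mu$.

### A.3 Shepherds mix with the other strategies

Let $h(x)=\nu(\xi(0)\notin G,\ \xi(x)\in G)$.

**Lemma 2.** *For every $x\ne0$, $\ h(x)\ge cu^2/\log^2(1/\mu)-C\mu$.*

*Proof.* Take $U=G$. Since $2h(x)=\nu(\eta\ne\eta^x)$, the function $h$ is symmetric and subadditive. Put $d=\Delta h(0)$, so that $d\le u$. Stationarity and (A.8) give $|\Delta h(x)|\le C\mu$ for $x\neq0$. Hence
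$$\mathbb Eh(Y_T)=d\int_0^Tp_t(0)\,dt+O(\mu T). \tag{A.9}$$

Let $\Gamma=\mathcal L(\tilde m^2)-2\tilde m\mathcal L\tilde m$, the sum of the squared jumps of $\tilde m$ weighted by their rates. A mark at $x$ changes $\tilde m$ by at most $C\varphi_\ell(x)$. An update changes it only if $\eta$ is nonconstant in a fixed square around $x$. Thus
$$\nu(\Gamma)\le C(d+\mu)/\ell^2. \tag{A.10}$$
Take $\ell=\mu^{-1/2}$ and use $\nu(\mathcal L(\tilde m^2))=0$. Translation invariance gives $\nu(m\Delta m)\le0$. So (A.7), (A.8) and (A.10) imply
$$\varepsilon u\le\nu(m(1-m))+C(d+\mu).$$

Now set $T=(d+\mu)/\mu$, so that $1\le T\le2\ell^2$. Average the inequality $h(x)\le h(x+y)+h(y)$ over $y\in B_{\sqrt T}$. By (F2) and (A.9),
$$\max_{B_{\sqrt T}}h\le C\,\mathbb Eh(Y_T)\le C(d+\mu)\log(1/\mu).$$
Subadditivity then gives
$$\nu(m(1-m))=\sum_{x,y}\varphi_\ell(x)\varphi_\ell(y)h(x-y)\le\frac{C\ell}{\sqrt T}\max_{B_{\sqrt T}}h\le C\sqrt{d+\mu}\,\log(1/\mu).$$
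Therefore $d+\mu\ge cu^2/\log^2(1/\mu)$. Finally, averaging $h(v)\le h(x)+h(x+v)$ over $v\in\mathcal N$ gives $d\le2h(x)+C\mu$ for $x\neq0$. ∎

### A.4 Wolves are rarely near shepherds

We extend the bound on contact from bounded distances to polynomial distances. The proof inserts a spine, as is done for branching processes in [24].

**Lemma 3.** *There is $\theta\in(0,1/40]$, depending only on $\mathcal N$, such that for small $\mu$*
$$\nu(\xi(0)\in G,\ \xi(z)\in W)\le\mu^\theta\qquad\text{whenever }|z|\le\mu^{-1/40}.$$

*Proof.* Put $s=\mu^{-1/20}$. We first show that, for every $z$,
$$p_s(z)\,\mathbb P(\xi_0(0)\in G,\ \xi_s(z)\in W)\le C\mu s^5. \tag{A.11}$$

Let $X$ be an independent walk from $0$, run forward on $[0,s]$. Modify the marks as follows. Delete the updates at the current position of $X$. At each jump of $X$, add an update at its new position, with the arrow pointing to its old position and a fresh auxiliary variable. Let $\tilde\xi$ be the process obtained from $\xi_0$ and the modified marks.

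Let $F_t$ be the family of $(0,0)$ at time $t$. The law of the modified marks has density $|F_s|$ with respect to the original law. To see this, write $|F_s|=\sum_y\mathbf 1\{y\in F_s\}$ and condition on the lineage of $(y,s)$. The marks off that path keep their Poisson law. Reversing the path and summing over $y$ gives the law of $X$.

Put $R=v_0s$. Call the outcome *bad* if any of the following happens by time $s$:

- a mutation mark hits $X$;
- the modified family leaves $B_R$;
- $\tilde\xi$ has a contact site in $B_{R+\rho}$.

The first event has probability at most $\mu s$. The second has probability $\mathbb E[|F_s|;\ F\text{ leaves }B_R]\le Ce^{-cs}$, by (F1). Outside the second event the density is at most $|B_R|$. So by (A.1) and (A.8), the third contributes at most $|B_R|\cdot CR^2s\mu$. The total is at most $C\mu s^5$.

Suppose that $\xi_0(0)\in G$ and the outcome is not bad. We claim that $\tilde\xi$ always has a shepherd at $X$. We also claim that wherever the two processes differ, the site is in the modified family, $\tilde\xi$ has a shepherd there, and $\xi$ has a nice strategy there.

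Both claims follow by induction over the marks. A mutation off $X$ creates no difference. Neither does a shared update at $x$ when the processes agree on $B_\rho(x)$. At any other update, shared, added or deleted, $B_\rho(x)$ contains a shepherd of the modified family. It therefore contains no wolf in either process. The update follows its arrow and involves only nice strategies, which preserves both claims.

In particular, $\xi_s(X_s)$ is nice. So the event $\{\xi_0(0)\in G,\ \xi_s(z)\in W,\ X_s=z\}$ is contained in the bad event. Since $X$ is independent of $\xi$, this proves (A.11).

Now let $|z|\le\sqrt s$ and $b=\delta\sqrt{s\log(1/\mu)}$. By (F2), we can choose $\delta>0$ so that $p_s(z-y)\ge\mu^{1/4}/s$ for all $y\in B_b$. The ancestor of $(0,s)$ lies outside $B_b$ with probability at most $C\mu^{c\delta^2}$, where $c$ and $\delta$ depend only on $\mathcal N$. Apply (A.2), and then (A.11) at each possible ancestor in $B_b$:
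$$\mathbb P(\xi_s(0)\in G,\ \xi_s(z)\in W)\le C\mu s+C\mu^{c\delta^2}+Cb^2s^6\mu^{3/4}.$$
Each term is at most a positive power of $\mu$. ∎

### A.5 Coalescence of a square

Sharper results are known for nearest-neighbor walks [19, 25]. We prove what we need for general $\mathcal N$, using the pairing argument of [26].

**Lemma 4.** *Fix $0<\delta\le1$, put $t=r^{2+\delta}$, and let $r\to\infty$. Uniformly over nonempty $\Lambda\subset B_r$:*

*(i) $\mathbb E|\Lambda_t|\le C_\delta\log^2(2|\Lambda|)$.*

*(ii) With probability at least $r^{-o(1)}$, $|\Lambda_t|=1$.*

*(iii) If $x,y\in\Lambda$ and $|x-y|\ge r^{1/4}$, then with probability at least $r^{-o(1)}$ the ancestors of $x$ and $y$ are distinct and make up all of $\Lambda_t$.*

*Proof.* We start with two estimates. For $T\ge2$, a walk started in $B_b$ meets a prescribed path in $B_b$ by time $T$ with probability at least
$$ce^{-Cb^2/T}/\log T. \tag{A.12}$$
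Indeed, by (F2) their expected time together is at least $ce^{-Cb^2/T}$. Given a meeting, it is at most $C\log T$.

Two walks with initial difference $z$, where $0<|z|\le T$, avoid each other until time $T$ with probability at least
$$c\,\alpha(z)^2/\log^2T. \tag{A.13}$$
This follows from Cauchy–Schwarz, because $\alpha$ of their difference is a martingale until they meet.

(i) Put $\lambda=\log(2|\Lambda|)$ and $M=\mathbb E|\Lambda_t|$. We may assume that $M/\lambda$ exceeds a large constant. For dyadic $s\in[r^2,t/2]$, choose $b=C\sqrt{\lambda s}$ so that the expected number of lineages outside $B_b$ is at most 1 throughout $[s,2s]$. Divide $B_b$ into at most $M/4$ boxes of side at most $Cb/\sqrt M$.

Select one lineage in each occupied box. By (A.12), each other lineage in the box merges with it within time $Cb^2/M$ with probability at least $c/\log r$. The expected number of lineages is at least $M$, so such a step multiplies it by at most $1-c/\log r$. Each interval $[s,2s]$ contains at least $cM/\lambda$ steps, and there are at least $c\delta\log r$ intervals. Thus $1\le|\Lambda|e^{-c\delta M/\lambda}$, which proves (i).

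(ii), (iii) Apply (i) twice with parameter $\delta/8$, first in $B_r$ and then in $B_{r^{1+\delta/8}}$. By Markov's inequality and (F2), the number of lineages falls first to $(\log r)^3$ and then to $(\log\log r)^3$, with probability $1-o(1)$. This happens by time $t_1=r^{2+\delta/2}$, with all lineages still in $B_{\sqrt t}$. In case (iii), (A.13) shows that with probability at least $c$ the two distinguished lineages are also distinct at time $t_1$.

For the remaining time, build the lineages from independent walks. At each meeting the walk of higher priority continues, and the distinguished walks have the highest priorities. In case (ii), distinguish any one walk.

By (A.13) and (F2), with probability at least $c/\log^2r$ the distinguished walks do not meet and stay in $B_b$, where now $b=C\sqrt{t\log\log r}$. Condition on their paths. By (A.12), each other walk independently meets the first distinguished path with probability at least $(\log r)^{-C}$. If all of them do, only the distinguished lineages remain. The resulting probability is at least $(\log r)^{-C(\log\log r)^3}=r^{-o(1)}$. ∎

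### A.6 Outbreaks of wolves

**Lemma 5.** *Let the wolf $j$ beat the sheep $i$, and consider the process without mutation.*

*(i) Start with one $j$ in a sea of $i$. The expected number of wolves at time $t$ is at least $ct^2-C$. So is the expected number of edges between $i$ and $j$, integrated over $[0,t]$.*

*(ii) Let $p$ be a shepherd and $r$ be large. Put $\ell=\lceil r^{11/10}\rceil$, $x_r=(\ell,0)$ and $T=r^{3/2}$. Start with $j$ at the origin, $i$ on the rest of $B_r$, $p$ on $B_r(x_r)$, and only $i$ or $p$ elsewhere. Then the expected number of contact sites, integrated over $[0,T]$, is at least $r$.*

*Proof.* (i) In the game $\{i,j\}$, the set $U=\{j\}$ is dominant. Let $N$ be the number of wolves and $E$ the number of edges between the two types. Then $E\ge c\sqrt N$. By Lemma 1, the function $\Phi=\sum_x(\eta+g)^x$ satisfies $N/2\le\Phi\le2N$ and $\mathcal L_\beta\Phi\ge cE$. Its jumps are bounded and occur at total rate at most $CE$.

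Taylor expansion shows that $e^{-\vartheta\Phi}$ is a supermartingale for small $\vartheta>0$. The wolves therefore survive forever with probability at least $c$. For a large constant $M$, the same expansion gives
$$\mathcal L_\beta\sqrt{\Phi+M}\ge cE/\sqrt{\Phi+M}\ge c\,\mathbf 1\{N>0\}.$$
Hence $\mathbb E\sqrt{\Phi_t+M}\ge ct$, and Jensen's inequality gives the first claim. The second follows because $N$ increases at rate at most $E$.

(ii) Let $I$ be the expectation in question, and suppose that $I<r$. In the game $\{p,i,j\}$, the set $U=\{p,j\}$ is dominant, with $\Pi=\{(j,i)\}$. Put $\omega=\mathbf 1\{\xi(0)=j\}$ and $\Phi_b=b^2\langle\omega+g\rangle_b$. Since $H\le C\omega$, the function $\Phi_b$ is within a factor 2 of $b^2\langle\omega\rangle_b$.

The indicator $\eta-\omega$ of strategy $p$ has voter drift except at contact sites. So (A.6) gives
$$\mathcal L_\beta\Phi_b\ge cb^2\langle H\rangle_b-C-C\,\#\{\text{contact sites}\}. \tag{A.14}$$

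Let $t_1$ be a small constant times $r$. By (i) and (F1), $\mathbb E\Phi_r\ge cr^2$ at time $t_1$. Since $T+I=o(r^2)$, (A.14) preserves this bound throughout $[t_1,T]$. Also $\Phi_r\le2r^2$, and $\varphi_r$ has negligible mass outside $B_\ell$. At each time in $[t_1,T]$, therefore, $B_\ell$ contains at least $cr^2$ wolves with probability at least $c$.

The function $q_t(x)=\mathbb P(\xi_t(x)=p)$ satisfies
$$\partial_tq_t(x)\ge\Delta q_t(x)-\mathbb P(x\text{ is a contact site at time }t).$$
Since $\sqrt T=o(r)$, its sum over $B_r(x_r)$ is at least $(1-o(1))|B_r|-I$ for $t\le T$. So at each such time, half of this square has strategy $p$ with probability $1-o(1)$.

When both events occur, the isoperimetric inequality in the square $B_{2\ell}$ gives at least $cr$ edges between wolves and other sites. Each of these edges is counted by a translate of $H$ or has a contact site as an endpoint. Integrating (A.14) with $b=\ell$ yields
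$$crT\le C(\ell^2+T+I).$$
This is false for large $r$, because $5/2>11/5$. ∎

The next lemma turns the effect of a single mutant into a bound in equilibrium.

**Lemma 6.** *Let $Q\ge0$ be a local function that vanishes on configurations without wolves. Let $T\ge1$ and $R\ge10v_0T$, and let $\mathcal E$ be an event. Suppose that for each $\xi\in\mathcal E$ and $j\in W$ there is a configuration with the following properties: it agrees with $\xi$ on $B_{2R}\setminus\{0\}$, its only wolf is a $j$ at the origin, and the mutation-free process started from it has*
$$\mathbb E\int_0^T\sum_xQ^x\,dt\ge I_j\ge0.$$
*Then*
$$\nu(Q)\ge\frac\mu n\,e^{-\mu T|B_{2R}|}\,\nu(\mathcal E)\Big(\sum_{j\in W}I_j-Ce^{-cR}\Big).$$

*Proof.* Call a wolf mutation at $(x,t)$ *good* if the preceding configuration, seen from $x$, lies in $\mathcal E$, and no mutation mark occurs in $B_{2R}(x)\times(t,t+T]$. Good marks of each label have intensity $(\mu/n)e^{-\mu T|B_{2R}|}\nu(\mathcal E)$.

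The boxes $B_R(x)\times(t,t+T]$ of good marks are disjoint. By (F1), the expected integral of the translates of $Q$ over such a box is at least $I_j-Ce^{-cR}$. Sum over a large space-time region and divide by its volume. ∎

### A.7 Proof of Theorem 1

**The bound on $u$.** Take $r=\mu^{-\theta/31}$, with $\ell$ and $x_r$ as in Lemma 5. For a sheep $i$ and a shepherd $p$, let $\mathcal E_{i,p}$ be the event that $B_r$ is all $i$, $B_r(x_r)$ is all $p$, and $B_{2r^2}$ contains only $i$ and $p$.

Apply Lemmas 5(ii) and 6 with $R=r^2$, $T=r^{3/2}$, and $Q$ the indicator that the origin is a contact site. Since $\nu(Q)\le C\mu$,
$$\nu(\mathcal E_{i,p})\le C/r. \tag{A.15}$$

For a bound in the other direction, follow the lineages of $B_{2r^2}$ backward from time 0. First run them for time $r^{2.1}$. By Lemma 4(ii) and (F2), with probability at least $r^{-o(1)}$ the lineages of $B_r$ coalesce without moving farther than $\ell/4$. The corresponding event for $B_r(x_r)$ depends on a disjoint region and is independent. Except with superpolynomially small probability, all lineages remain in $B_{3r^2}$. Next apply Lemma 4(iii) with radius $3r^2$ and $\delta=1$.

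We obtain a time $t\le Cr^6$ and an event of probability at least $r^{-o(1)}$ with two properties. All lineages stay in $B_{t/2}$. At time $-t$ there are exactly two ancestors, the first common to $B_r$ and the second common to $B_r(x_r)$. This event is determined by the arrows. Given the arrows, the first ancestor is outside $G$ and the second is in $G$ with probability at least $\inf_{x\ne0}h(x)$.

Discard the outcomes with a mutation mark in $B_t\times[-t,0]$. Discard also those in which $B_t$ contains a shepherd and a wolf at the same time during $[-t,0]$. By Lemma 3 and (A.1), the discarded probability is at most
$$C\mu t^3+Ct^5\mu^\theta\le C/r.$$

In the remaining outcomes, induction forward in time shows that the lineages of $B_r(x_r)$ carry a shepherd throughout and that $B_t$ stays free of wolves. Every update on the lineages therefore follows its arrow. The first ancestor is neither a shepherd nor a wolf, so by (A) it is a sheep. Hence some $\mathcal E_{i,p}$ occurs at time 0.

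Combining this with (A.15) gives $\inf_{x\neq0}h(x)\le r^{-1+o(1)}$. Lemma 2 then gives $u\le r^{-1/2+o(1)}$, so we may take $\gamma=\theta/63$.

**The frequency of each shepherd.** Let $i\in G$ and $U=\{i\}$. Identity (A.9) also holds with $U$ in place of $G$. Taking $T=1/\mu$ shows that edges between $i$ and other strategies have density $O(1/\log(1/\mu))$. So any fixed square is all $i$ with probability $u_i-o(1)$. By the first part, these probabilities sum over $G$ to $1-o(1)$.

For a wolf $j$, let $b_j$ be the value of $\sum_xg^x$ on a sea of $i$ containing a single $j$. The function $g$ vanishes unless both $i$ and a wolf are present. Stationarity of $\eta+g$ therefore gives
$$\frac{\nu(\Psi)}\mu=u_i-\frac1n-\frac{u_i}n\sum_{j\in W}b_j+o(1). \tag{A.16}$$

Run the mutation-free process from this single $j$, and put $\Phi=\sum_x(1-\eta-g)^x$. Then $\Phi_0=1-b_j$ and $\mathcal L_\beta\Phi=-\sum_x\Psi^x$. As in Lemma 5(i), $\Phi$ is comparable to the number of wolves, but now $e^{\vartheta\Phi}$ is a supermartingale for small $\vartheta>0$. The drift of $\Phi$ is at most $-c$ until the wolves die out. Thus $\Phi_T\to0$ almost surely and in mean, and
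$$\mathbb E\int_0^T\sum_x\Psi^x\,dt\longrightarrow1-b_j.$$

Apply Lemma 6 with $Q=\Psi$, $R=10v_0T$ and $\mathcal E=\{B_{2R}\text{ is all }i\}$. Letting first $\mu\to0$ and then $T\to\infty$ gives
$$\frac{\nu(\Psi)}\mu\ge\frac{u_i}n\sum_{j\in W}(1-b_j)-o(1).$$
Comparison with (A.16) yields $(n-|W|)u_i\ge1-o(1)$. ∎

### A.8 Proof of Theorem 2

Let $\partial$ be the indicator that $B_\rho$ contains both a nice strategy and a wolf. By (B), a nice strategy and a wolf never tie. Order such a pair as $(i,j)$ so that $i$ beats $j$. Let $U$ consist of $G$, the strategy $i$, and all strategies with a directed path to $i$. No edge enters $U$, so $U$ is dominant. Also $j\notin U$, by (B). Therefore $\partial$ is bounded by a finite sum of translates of the functions $H$ belonging to dominant sets $U\supset G$. In particular,
$$\nu(\partial)\le C\mu. \tag{A.17}$$
We also have $u\ge u_W\ge c\mu$, because the last mark at a site may be a wolf mutation.

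**Upper bound for sheep.** Fix $\delta\in(0,1/8)$, and put $t=r^{2+\delta}$ and $\Lambda=B_r$. For $s\le t$, cover $B_r$ by squares of radius $s^{1/(2+\delta)}$ and apply Lemma 4(i) to each. This gives
$$\mathbb E|\Lambda_s|\le C\big(1+r^2s^{-2/(2+\delta)}\big)\log^2r.$$
Let $i$ be a sheep. By (A.17), $\kappa_{\{i\}}\le C\mu$. So Lemma 4(ii) and (A.2) give, for large $r$,
$$\nu(B_r\text{ is all }i)\ge r^{-o(1)}u_i-\mu r^{2+2\delta}. \tag{A.18}$$

Now apply Lemmas 5(i) and 6 with $R=r/2$ and $T=R/(10v_0)$. Take first $Q=\partial$ and then $Q=\mathbf 1\{\xi(0)\in W\}$. For large $r\le\mu^{-1/4}$ we get
$$\nu(\partial)\ge c\mu r^2\,\nu(B_r\text{ is all }i),\qquad u_W\ge c\mu r^3\,\nu(B_r\text{ is all }i). \tag{A.19}$$
With $r=\mu^{-1/4}$, (A.17)–(A.19) imply $u_i\le\mu^{1/2-\delta/2-o(1)}$. Since $\delta$ is arbitrary, $u_i\le\mu^{1/2-o(1)}$.

**Lower bound for sheep.** Put $t=\mu^{-1/2}/\log^2(1/\mu)$ and $R=\sqrt t\log t$. By (A.1) and (A.17), the region $B_R\times[-t,0]$ contains a wolf or a mutation mark with probability at most $u_W+CR^2t\mu=o(1)$. By (F2) and a union bound over sites and update marks, with probability $1-o(1)$ no lineage started in this region moves farther than $R/10$ before reaching time $-t$.

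Suppose that neither exception occurs. For any $s\le t$, add a mutation mark with label $i$ at the origin's ancestor at time $-s$. The family of that point stays in $B_{R/2}$ and meets no wolf. The added mark therefore only relabels this family, and it makes the origin an unmutated descendant of the mark.

The origin is an unmutated descendant of at most one mark. Mecke's formula for Poisson processes now gives
$$u_i\ge(1-o(1))\,\mu t/n=\mu^{1/2+o(1)}.$$

**Lower bound for wolves.** Suppose there is a sheep, and take $r=\mu^{-1/4+\delta}$. The error term in (A.18) is at most $\mu^{1/2+\delta}$, so $\nu(B_r\text{ is all }i)\ge\mu^{1/2+o(1)}$. By (A.19), $u_W\ge\mu^{3/4+3\delta+o(1)}$. Again $\delta$ is arbitrary.

**Upper bound for wolves.** Let $m,\tilde m$ belong to $G$. Let $\tilde m'$ and $H'$ belong to a dominant set $U\supset G$, at the same scale $\ell$. Then $0\le\tilde m'\le2m$.

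Use $\nu(\mathcal L(\tilde m\tilde m'))=0$ and apply (A.7) to each factor. As in (A.10), the products of jumps contribute at most $C(d+\mu)/\ell^2\le Cu/\ell^2$. We obtain $\nu(m\langle H'\rangle_\ell)\le Cu(\ell^{-2}+\mu)$. Summing over $U$ and using (A.17) gives
$$\nu(m\langle\partial\rangle_\ell)\le C\min\{\mu,\ u(\ell^{-2}+\mu)\}. \tag{A.20}$$
For bounded $\ell\ge1$, this follows directly from (A.17) and $u\ge c\mu$.

Next apply stationarity to $(\tilde m-1+\varepsilon/2)_+^2$. Where this function is positive, the mutation term in (A.7) is at most $-3\varepsilon\mu/8$. The Laplacian and jump terms have expectation at most $Cu/\ell^2$. Hence
$$\nu(m\ge1-\varepsilon/4)\le Cu/(\mu\ell^2). \tag{A.21}$$

Let $w_q$ be the fraction of wolves in the square $[0,2^q)^2$. With $\ell=2^q$, we have $w_q+w_{q+1}\le Cm$. The $L^1$ Poincaré inequality on a square gives $|w_q-w_{q+1}|\le C\ell\langle\partial\rangle_\ell$. Since $\nu(w_0^2)=u_W$, telescoping and (A.20) yield
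$$u_W-\nu(w_J^2)\le C\sum_{q<J}2^q\min\{\mu,\ u(4^{-q}+\mu)\}\le C\sqrt{\mu u}+C\mu u2^J.$$

To bound $\nu(w_J^2)$, take $\ell$ to be a small constant times $2^J$. If $w_J>1-\varepsilon/16$, then the average of $1-m^x$ over the square is at most $\varepsilon/8$. At least half of its sites then have $m^x\ge1-\varepsilon/4$. By (A.21),
$$\nu(w_J^2)\le(1-\varepsilon/16)\,u_W+Cu/(\mu4^J).$$
Choosing $2^J$ within a factor 2 of $\mu^{-2/3}$ gives
$$u_W\le C\sqrt{\mu u}+C\mu^{1/3}u.$$

Write $u=u_W+u_{\rm sheep}$, and absorb the terms involving $u_W$ into the left side:
$$u_W\le C\big(\mu+\sqrt{\mu u_{\rm sheep}}+\mu^{1/3}u_{\rm sheep}\big).$$
If there are sheep, this is at most $\mu^{3/4-o(1)}$, which completes (a). If there are none, it is at most $C\mu$. In that case $G=K$, and the lower bounds in Theorem 1 force $u_i\to1/|K|$, which completes (b). ∎
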